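# HYPOTHESIS TESTING WITH FOUR STATES BY GUESSING THE DATA

Claude

*Autonomous unpublished manuscript*

**0. Summary.** Suppose that a coin of unknown bias $p$ is tossed repeatedly, and that between tosses the data must be held in a four-state memory whose updating rule may vary with time. Cover [4] proved that such a memory can decide between $p>p_0$ and $p<p_0$ while making, with probability one, only finitely many mistakes. We give a simpler proof, in which no run lengths have to be designed or estimated. The algorithm guesses each block of data from a fixed list, and after a correct guess it adopts the verdict of the sample mean of that block. The same argument shows that, for independent identically distributed observations on a finite or countable alphabet, every consistent test of two hypotheses can be replaced by a four-state test.

**1. Introduction and discussion of run tests.** Throughout, the observations $X_1,X_2,\dots$ are independent and identically distributed (iid). A *four-state algorithm* has a fixed initial state and a recursion

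$$
(T_n,Q_n)=f_n(T_{n-1},Q_{n-1},X_n),\qquad T_n,Q_n\in\{0,1\},\tag{1.1}
$$

where the $f_n$ are deterministic functions chosen before any data are seen. The decision at time $n$ is $T_n$. We say that the algorithm *resolves* the hypotheses $H_0$ and $H_1$ if, for $h=0,1$ and every distribution in $H_h$, with probability one $T_n=h$ for all large $n$. By bounded convergence, the probability of error then tends to zero.

The main theorem of [4], Theorem 2 there, says that four states resolve $p>p_0$ against $p<p_0$. Cover's proof alternates two kinds of test, one for a run of $s_i$ ones and one for a run of $r_i$ zeros. A successful run sets the decision. The two sequences of lengths must be designed so that

$$
\begin{aligned}
\sum_i p^{s_i}&=\infty, &\sum_i(1-p)^{r_i}&<\infty &&\text{for every } p>p_0,\\
\sum_i p^{s_i}&<\infty, &\sum_i(1-p)^{r_i}&=\infty &&\text{for every } p<p_0.
\end{aligned}\tag{1.2}
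$$

Both series must therefore change their behavior exactly at $p_0$. Cover arranges this by rounding logarithms to the bases $p_0$ and $1-p_0$, bounding the effect of the rounding, and comparing with series $\sum i^{-\lambda}$.

That is the simplest earlier proof of the full theorem known to us. Drakopoulos, Ozdaglar and Tsitsiklis [6] adapt it to a more restrictive model and keep the two kinds of block. Wu, Wang and Deng [9, Lemma A.3] use one kind of block, with a tuned run length, to reach a prescribed error at a fixed horizon when $p\ge 0.99$ or $p\le 0.01$. Koplowitz [8] reduced the memory to three states, a point taken up in Section 4. For his result and the surrounding literature we rely on the survey [2].

Our proof removes the design problem (1.2). Instead of two special words, we try every word of a given length once. Their probabilities add up to one whatever $p$ may be, so the divergence we need is automatic. The probabilities of the misleading words add up to the error probability of an ordinary test, so the convergence we need follows from Chebyshev's inequality. There is one kind of block, the schedule does not depend on $p_0$, and one calculation covers both hypotheses.

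The division of the memory into a decision bit and a bit that checks the current block is Cover's, as is the final appeal to the Borel–Cantelli lemmas. To our recollection, Hirschler and Cover [7] also check blocks against prescribed patterns. Writing out all words in succession is Champernowne's device [3]. Giving each possible outcome its own fresh sample and a one-bit equality check occurs in the distributed simulation of Acharya, Canonne and Tyagi [1]. We have not seen an exhaustive list used to prove Cover's theorem.

**2. Learning in the Bernoulli case.** One bit cannot store a block of data, but it can check a guess about the block. If the guess is fixed in advance and proves correct, then the whole block is known, and any test may be applied to it.

Besides Chebyshev's inequality, we use only the Borel–Cantelli lemmas. These say that, with probability one, finitely many of a sequence of independent events occur if their probabilities have a finite sum, and infinitely many occur otherwise.

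**THEOREM 1** (Cover). *Fix $0<p_0<1$, and let $X_1,X_2,\dots$ be iid Bernoulli variables with unknown mean $p\in[0,1]$. There is a four-state algorithm that resolves $H_1:p>p_0$ against $H_0:p<p_0$.*

**PROOF.** List as $w_1,w_2,\dots$ all binary words of lengths $1,4,9,\dots$, each word once. Give a word $w$ the *verdict* $d(w)=1$ if its proportion of ones exceeds $p_0$, and $d(w)=0$ otherwise. Cut the observations into consecutive blocks $B_1,B_2,\dots$, where $B_i$ has the length of $w_i$.

Start from $(T,Q)=(0,1)$, and treat each observation of $B_i$ in two steps.

1. If it differs from the corresponding letter of $w_i$, set $Q=0$.
2. If it is the last of the block, set $T=d(w_i)$ provided that $Q=1$, and then in either case reset $Q=1$.

The time $n$ determines both $i$ and the position in the block, so this rule has the form (1.1). Its effect is to write $d(w_i)$ into $T$ after each *match* $B_i=w_i$, and otherwise to leave $T$ alone.

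Suppose that $H_h$ holds. The events $\{B_i=w_i\}$ are independent because the blocks are disjoint. A block of length $k^2$ is distributed as $(X_1,\dots,X_{k^2})$, and every word of that length is tried exactly once. Grouping the words by length therefore gives

$$
\sum_i\Pr\{B_i=w_i\}=\sum_{k=1}^\infty 1=\infty\tag{2.1}
$$

and

$$
\sum_{i:\,d(w_i)\ne h}\Pr\{B_i=w_i\}
=\sum_{k=1}^\infty\Pr\{d(X_1,\dots,X_{k^2})\ne h\}
\le\sum_{k=1}^\infty\frac{p(1-p)}{k^2(p-p_0)^2}<\infty.\tag{2.2}
$$

The bound is Chebyshev's inequality, since a wrong verdict requires the sample mean to differ from $p$ by at least $|p-p_0|$.

By the Borel–Cantelli lemmas, with probability one there are infinitely many matches, and only finitely many carry a wrong verdict. From some match onward, every value written into $T$ is $h$. Hence $T_n=h$ for all large $n$. ∎

As in [4], observations in an arbitrary measurable space are handled by reducing them to a coin. Suppose there are a measurable set $S$ and a number $0<p_0<1$ such that $P(S)>p_0$ for all $P\in H_1$ and $P(S)<p_0$ for all $P\in H_0$. Then Theorem 1, applied to the indicators of $\{X_n\in S\}$, resolves the hypotheses.

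**EXAMPLE 1.** For any two distinct probability measures $P_0$ and $P_1$, some measurable $S$ has $P_1(S)>P_0(S)$. Take $p_0$ midway between these numbers. Thus four states resolve any two distinct simple hypotheses, with no condition on the likelihood ratio.

**3. The case of a countable alphabet.** Cover's theorem is now proved, and this section records a by-product. The argument used just one property of the sample-mean test: its error probabilities in (2.2) have a finite sum. Any consistent test acquires this property through the familiar device of a majority vote.

**THEOREM 2.** *Let $H_0$ and $H_1$ be families of distributions on a finite or countable set $A$, and let the observations be iid. Suppose there are tests $\varphi_k:A^k\to\{0,1\}$ such that, for $h=0,1$ and each distribution in $H_h$,*

$$
\varepsilon_k=\Pr\{\varphi_k(X_1,\dots,X_k)\ne h\}\longrightarrow 0,\tag{3.1}
$$

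*not necessarily uniformly in the distribution. Then a four-state algorithm resolves $H_0$ and $H_1$.*

**PROOF.** The words over $A$ of lengths $1,4,9,\dots$ form a countable set. List them once each, in any order. Split a word $w$ of length $k^2$ into $k$ consecutive pieces of length $k$. Put $d(w)=1$ if $\varphi_k$ equals $1$ on more than half of the pieces, and $d(w)=0$ otherwise. Run the algorithm of Section 2 with this list and these verdicts.

Fix a distribution in $H_h$. The equalities in (2.1) and (2.2) still hold, since nonnegative series may be regrouped. A wrong verdict requires $\varphi_k$ to err on every piece in some set of at least $k/2$ pieces. There are at most $2^k$ such sets, and the pieces are independent, so

$$
\Pr\{d(X_1,\dots,X_{k^2})\ne h\}\le 2^k\varepsilon_k^{k/2}.\tag{3.2}
$$

Once $\varepsilon_k\le 1/16$, the right side is at most $2^{-k}$. These probabilities therefore have a finite sum, and the last paragraph of the proof of Theorem 1 applies unchanged. ∎

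Conversely, a resolving algorithm itself supplies tests satisfying (3.1). On a countable alphabet, then, four states and unlimited memory distinguish exactly the same pairs of hypotheses.

**EXAMPLE 2.** For a coin, let $\varphi_k=1$ exactly when the sample mean exceeds $p_0+k^{-1/3}$. If $p\le p_0$, Chebyshev's inequality bounds the error probability by $k^{-1/3}/4$. If $p>p_0$, it tends to zero by the weak law of large numbers. Four states thus resolve $p>p_0$ against $p\le p_0$, boundary point included.

**EXAMPLE 3.** Cover [5] constructed tests, with unrestricted memory, of whether the bias of a coin is rational. For every $p\in[0,1]$ outside a certain Lebesgue-null set of irrationals, they make only finitely many mistakes with probability one. Hirschler and Cover [7] obtained a conclusion of the same form with eight states. Theorem 2, applied to the tests of [5], gives it with four.

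**4. Concluding remarks.** We have read the decision from the memory by a fixed rule, as Cover does. If that rule may also vary with time, the same proof yields the three states of Koplowitz [8]. Let $v_n$ be the verdict of the word with which $X_{n+1}$ will be compared. If $T_n=v_n$, then $T$ keeps this value through the end of that block, match or no match, and $Q$ is then reset. So the states $(v_n,0)$ and $(v_n,1)$ may be merged at time $n$. Three states remain, and together with $n$ they determine $T_n$.

The algorithm is wasteful of data, since for a coin it spends $k^2 2^{k^2}$ observations on the words of length $k^2$. Like the theorem in [4], ours assert no rate of convergence. They also rely, as that theorem does, on a clock that is not charged to the memory. The proof shows what the clock provides: it can present every possible sample together with its verdict, so that the memory need only recognize a match and retain the latest answer.
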